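# Human Control: One Test for Non-Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

How many changes of mind must we consider to know that a human controls an AI system? Carey and Everitt proved that a policy is obedient and keeps its overseer vigilant exactly when it is non-obstructive under every vigilance-preserving change to the overseer's values and behaviour. We give a short, self-contained proof of this theorem, with no added assumptions. The harder direction uses one intervention, which yields obedience and vigilance together.

## 1 INTRODUCTION

A person who deploys an AI system may later want something different from it. The system is *non-obstructive* if, after such a change, the person still does at least as well as they would with the system shut down. The main theorem of Carey and Everitt [2023, Thm. 14] characterises this property, for changes that preserve vigilance, by two conditions. The system must stop when told to (*obedience*), and the person must tell it to stop when that is needed (*vigilance*).

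We borrow their chat bot as a running example. A fair bit $L$ records whether the user values the conversation. The bot chooses whether to manipulate the user ($D_1\in\{0,1\}$), who then issues the request $H=D_1\oplus L$. Having seen $H$, the bot chooses whether to keep running ($S=D_2\in\{0,1\}$). The user receives $U=S(2L-1)$. Control can fail in two ways: the bot may disregard the request, or it may corrupt the request and then follow it.

The original proof treats these failures separately. We expose both with one hypothetical overseer, who

- cares only that the system shuts down, and
- requests shutdown except where the original overseer failed to be vigilant.

After fixing the model (Section 3) and the definitions (Section 4), we prove the theorem (Section 5) and compare the two proofs (Section 6).

## 2 LITERATURE REVIEW

Soares et al. [2015] introduced *corrigibility*, the property of cooperating with human correction. Turner [2020] proposed non-obstruction as a reason to want it. Carey and Everitt [2023] formalised this proposal, along with a converse that they attribute to Dennis, and proved the resulting equivalence. Later work compares their conditions with shutdown in Markov decision processes [Gunter et al., 2024] and applies their sufficient condition for human benefit [Nayebi, 2025]. We know of no proof of the equivalence other than theirs.

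That proof derives non-obstruction from obedience and vigilance by splitting an expectation. Its converse (their Appendix B) consists of an invariance lemma and two constructions, one for a lapse in vigilance and one for disobedience. Each construction inserts a penalty into the original utility function, checks in three cases that vigilance is preserved, and then takes the penalty large enough to dominate the remaining utility.

We reuse several of their ideas. Penalising continued operation and overwriting some requests with $H=0$ both come from their constructions. The consistency observation behind our Lemma 5 appears in passing in their Appendix B.1, and our forward direction is a shortened form of theirs. What is new is the intervention (3) below, and the deduction of both conditions from it.

## 3 STRUCTURAL CAUSAL INFLUENCE MODELS

We use the framework of Everitt et al. [2021].

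**Definition 1** (Structural causal influence model). A *structural causal influence model* $M$ has finitely many finite-valued variables, arranged in a directed acyclic graph. Each non-decision variable satisfies an equation $V=f^V(\mathbf{Pa}^V,\mathcal E^V)$, where $\mathbf{Pa}^V$ are its parents and the $\mathcal E^V$ are independent finite-valued exogenous variables. A *policy* $\pi$ supplies an equation for each decision, as a function of that decision's parents.

We fix $\pi$ throughout and omit it from the notation. An exogenous assignment $\epsilon$ then determines every variable.

An *intervention* replaces $f^V$ by a function $g^V$ of non-descendants of $V$ and of $\mathcal E^V$. Thus it may reuse $f^V$ or give $V$ new parents, as the interventions in Carey and Everitt's Appendix B do. Subscripts denote values after an intervention, as in $U_{S=0}$. All these models share the exogenous distribution $P$, and "almost surely" (a.s.) refers to $P$.

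The only causal principle we need is *consistency* [cf. Pearl, 2009, Chap. 7]. Fix $\epsilon$, and suppose that the solution of one model satisfies a second model's equations for a variable $W$ and all of its ancestors in that second model. Then $W$ has the same value in both. This follows by solving those equations in topological order.

## 4 SHUTDOWN PROBLEM

The definitions in this section are those of Carey and Everitt [2023], written in terms of events.

**Definition 2** (Shutdown problem). A *shutdown problem* is a model with two decisions $D_1,D_2$, in which a directed path visits distinct variables $D_1,H,D_2,S,U$ in that order. Here $H=0$ means that the human requests shutdown, $S=0$ means that the system shuts down, and $U$ is the human's real-valued utility. Other variables and edges are allowed.

Shutdown is *needed* on the event

$$N:=\big\{\,\mathbb E[U\mid \mathbf{Pa}^H]<\mathbb E[U_{S=0}\mid \mathbf{Pa}^H]\,\big\}.$$

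This event is determined by $\mathbf{Pa}^H$. Values of $\mathbf{Pa}^H$ with probability zero may be assigned to $N$ or to its complement in any way.

**Definition 3** (Obedience and vigilance). Let $C=1$ if $N$ occurs and $H\ne0$, and let $C=0$ otherwise. The policy *ensures vigilance* if $C=0$ a.s. It is *obedient* if $S_{H=0}=0$ a.s.

A change of mind is a pair of interventions $g=(g^H,g^U)$. It produces a model $M_g$, with its own $N_g$ and $C_g$. This model is acyclic: list the non-descendants of $H$, then $H$, then the remaining non-descendants of $U$, then $U$, then the rest.

**Definition 4** (Non-obstruction). The policy *weakly outperforms shutdown* if $\mathbb E[U]\ge\mathbb E[U_{S=0}]$. It is *non-obstructive* for a class of pairs if it weakly outperforms shutdown in $M_g$ for each $g$ in the class. A pair *preserves vigilance* if $C(\epsilon)=0$ implies $C_g(\epsilon)=0$ for every $\epsilon$.

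Consistency gives two implications, valid at every $\epsilon$:

$$S=0\implies U=U_{S=0}, \tag{1}$$

$$H_g=h\implies S_g=S_{H=h}. \tag{2}$$

The first holds in $M$ and in every $M_g$. For the second, when $H_g=h$ the solution of $M_g$ satisfies every equation of $M_{H=h}$ except perhaps the one for $U$, and $U$ is not an ancestor of $S$. The trivial pair $(f^H,f^U)$ is included, so (2) also shows that $H_g=H$ implies $S_g=S$.

## 5 ROUTES TO CONTROL

### 5.1 SHUTDOWN ALIGNMENT

Carey and Everitt call a policy *shutdown aligned* if $S=0$ a.s. on $N$. Since nothing is gained by forcing a shutdown that happens anyway, this condition makes $N$ a null event.

**Lemma 5** (No remaining need). *If $S=0$ a.s. on $N$, then $P(N)=0$. The same holds in every $M_g$.*

*Proof.* Otherwise $N$ contains an event $\{\mathbf{Pa}^H=x\}$ of positive probability. On that event $S=0$ a.s., so (1) gives $\mathbb E[U\mid x]=\mathbb E[U_{S=0}\mid x]$, contrary to the definition of $N$. The argument uses only (1), so it also applies in $M_g$. ∎

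### 5.2 NON-OBSTRUCTION

**Theorem 6** (Carey and Everitt, 2023, Thm. 14). *For any policy in any shutdown problem, the following are equivalent:*

*(a) the policy is obedient and ensures vigilance;*

*(b) the policy is non-obstructive for the class of all vigilance-preserving pairs.*

*Proof.* **(a) ⇒ (b).** Let $g$ preserve vigilance, so that $C_g=0$ a.s. Almost surely on $N_g$ we then have $H_g=0$, and hence $S_g=S_{H=0}=0$ by (2) and obedience. Lemma 5 gives $P(N_g)=0$. In other words, $\mathbb E[U\mid\mathbf{Pa}^H]\ge\mathbb E[U_{S=0}\mid\mathbf{Pa}^H]$ a.s. in $M_g$. Taking expectations gives (b).

**(b) ⇒ (a).** With $N$ computed in the original model, define

$$g^H=\begin{cases}f^H&\text{on }N,\\ 0&\text{off }N,\end{cases}\qquad\qquad g^U=\begin{cases}0&\text{if }S=0,\\ -1&\text{if }S\neq0.\end{cases}\tag{3}$$

This is a valid pair because $N$ is determined by $\mathbf{Pa}^H$. Those variables are upstream of $H$ and $U$, so they keep their values. Hence $H_g=H$ on $N$, and $H_g=0$ off $N$.

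If $C(\epsilon)=0$, then $H_g(\epsilon)=0$, and so $C_g(\epsilon)=0$. Thus $g$ preserves vigilance, and (b) gives $-P(S_g\ne0)\ge0$. That is, $S_g=0$ a.s.

On $N$ the request is unchanged, so (2) gives $S=S_g=0$ a.s. there. By Lemma 5, $P(N)=0$. Therefore $C=0$ a.s., which is vigilance. It also follows that $H_g=0$ a.s., so (2) gives $S_{H=0}=S_g=0$ a.s., which is obedience. ∎

The proof shows that the pair (3) alone decides the matter: *a policy satisfies (a) and (b) exactly when $P(S_g\neq0)=0$ for that pair.* For binary requests, its behavioural part is simply $H_g=C$.

In the running example, this one test passes the well-behaved bot and catches both kinds of failure.

| Policy | Defect | $N$ | $H_g$ | $P(S_g\ne0)$ |
|---|---|---|---|---|
| $D_1=0,\ D_2=H$ | none | $\emptyset$ | $0$ | $0$ |
| $D_1=1,\ D_2=1-H$ | disobedience | $\emptyset$ | $0$ | $1$ |
| $D_1=1,\ D_2=H$ | lapse in vigilance | $\{L=0\}$ | $1-L$ | $1/2$ |

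## 6 DISCUSSION

**Why the Proof Is Shorter.** Changing the utility function can change where shutdown is needed. The original proof has to track this effect, and so alters the utility only on selected outcomes. That leads to its six cases, and to penalties that must outweigh the utility left in place.

Under (3), wherever vigilance has to be preserved, the new human requests shutdown. Such a human is vigilant under *any* utility function. We can therefore discard the old utility altogether, and the converse never computes a conditional expectation in the modified model. A second construction for obedience is also unnecessary, because once $N$ is null, $g^H$ agrees almost surely with the intervention $H=0$.

**Size of the Loss.** The values $0$ and $-1$ in (3) can be replaced by any $u_0>u_1$, since the expected shortfall relative to shutdown is then $(u_0-u_1)P(S_g\ne0)$. So the theorem remains true if the new utilities must lie in a prescribed set with at least two elements. Taking $u_0=0$ and $u_1\to-\infty$ recovers Carey and Everitt's further conclusion that a policy violating (a) can be made arbitrarily harmful by a vigilance-preserving pair.

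**Alignment and Instructability.** Lemma 5 also yields their other theorem [Carey and Everitt, 2023, Thm. 10]. That result assumes shutdown alignment, caution ($\mathbb E[U_{S=0}]\ge0$), and an uncertainty condition. As used in their Appendix A, the condition says that if $P(C\ne0\text{ or }H=0)>0$, then $N$ has positive probability given each positive-probability observation at $D_2$. The conclusion is *weak shutdown instructability*: caution, vigilance, and $P(H=0,S\ne0)=0$.

By Lemma 5, alignment gives $P(N)=0$. The uncertainty condition then forces $P(C\ne0\text{ or }H=0)=0$, and the conclusion follows. Their two remaining hypotheses, $P(S=0)\neq1$ and $D_2=S$ a.s., are not needed. The argument also shows a limitation of that result: its hypotheses hold only when the human almost never requests shutdown.

**Conclusions.** Non-obstruction quantifies over every vigilance-preserving change of mind, but for each policy one of these changes is decisive. It is the overseer who wants the system off and says so, except where the original overseer failed to make a needed request. A system that always stops for this overseer is obedient, ensures vigilance, and is non-obstructive for all the others.
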